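# EMAC WITH FINITE DATA: LINEAR CONVERGENCE TO A NEAR-MINIMAX ERROR FOR EVERY AUXILIARY CHANNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze EMAC, an expectation-maximization (EM) method that combines a few clean samples with many samples degraded by an unknown channel. Its existing recovery theorem assumes infinite data, exact alignment and exact training, and shows no benefit from corrupted samples. We first replace that theorem by the exact worst-case KL error on general spaces, allowing an imperfect clean anchor, misalignment and training error. We then prove global linear convergence, up to statistical precision, on two fixed datasets over $d$ states. This holds for every auxiliary channel and needs neither identifiability nor alignment. With $n$ clean and $N$ corrupted samples, EMAC reaches squared Hellinger error $O((m/n+d/N+\alpha)\log(nd))$ on an explicit class of instances. Here $m$ is the dimension of the channel's kernel and $\alpha$ measures misalignment. For every noninjective channel, we prove that this rate is minimax optimal up to logarithms whenever it improves on the clean-only rate $\min\{1,d/n\}$.

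## 1 INTRODUCTION

Generative models are often trained on collections in which only a small part is of high quality. Filtering the collection increases variance, and keeping all of it introduces bias. EMAC (Anonymous, 2027) passes both kinds of data through an auxiliary channel chosen to hide their differences, and then runs EM with a fraction $\rho$ of clean samples. Its main guarantee is a population contraction at rate $1-\rho$. That guarantee is strongest at $\rho=1$, where the corrupted data are unused, and its authors note that it establishes no statistical advantage. This leaves a basic question: **how many clean samples does EMAC save, and could another method save more?**

Three lines of work bear on this question. (a) EM methods for known corruption channels have convergence guarantees at the population level or with fresh samples in each round (Hosseintabar et al., 2025; Lu et al., 2025). (b) General finite-sample EM theory perturbs a contraction that holds in a basin around the target (Balakrishnan et al., 2017; Mallik, 2026). (c) Methods for unknown corruptions reduce bias by adding noise (Daras et al., 2025) or by transporting corrupted samples toward clean ones (Rodriguez-Munoz et al., 2026). The last work improves on the clean empirical distribution under an angle condition on transport maps, given unlimited corrupted data. To our knowledge, none of these results determines the sample complexity of EMAC. We make three contributions.

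**Exact worst case.** Theorem 1 gives the exact worst-case KL error after $K$ rounds. It strictly improves the EMAC bound even in the original idealized setting.

**Finite-sample convergence.** Theorem 2, our main result, needs no warm start and allows both datasets to be reused in every round. It applies even when $n\ll d$.

**Optimality.** Theorem 3 shows that $d/n$ improves to $m/n+d/N+\alpha$, and that no estimator improves this by more than logarithmic factors.

## 2 PRELIMINARIES

### 2.1 Problem Setup

We observe independent i.i.d. datasets $\mathcal D_G$ of size $n$ from $P_X$ and $\mathcal D_B$ of size $N$ from $P_Y$. Both laws are on a space $\mathcal X$, and $P_Y$ is the image of $P_X$ under an unknown corruption. The empirical distributions are $\widehat P_X$ and $\widehat P_Y$. All spaces are standard Borel.

For the known auxiliary channel $\widehat Q$ and a prior $\pi$, write $\widehat Q\pi$ for the output law and $\pi(\cdot\mid z)$ for the posterior. *Alignment* means $\widehat QP_X=\widehat QP_Y$. We write $P\varphi=\int\varphi\,dP$ and
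$$h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\le D_{\rm KL}(P\|P').$$
The constants $c,C>0$ are universal.

### 2.2 Expectation-Maximization Methods

Given a clean anchor $H$ and a law $V$ of auxiliary observations, the EM update is
$$T\pi=\rho H+(1-\rho)\int\pi(\cdot\mid z)\,V(dz).\tag{1}$$
DiffEM (Hosseintabar et al., 2025) uses $\rho=0$ and obtains a linear rate under an identifiability assumption. SFBD-OMNI (Lu et al., 2025) studies (1) for a known corruption and a general anchor.

Put $\mathcal E_k=D_{\rm KL}(P_X\|\pi_k)$. Theorem 4 of the EMAC paper assumes $H=P_X$, $V=\widehat QP_X$ and $\pi_{k+1}=T\pi_k$, and proves
$$\mathcal E_K\le(1-\rho)^K\mathcal E_0.\tag{2}$$

## 3 MOTIVATION: LIMITATIONS OF CHANNEL-INDEPENDENT BOUNDS

We first find the best possible bound of type (2). Let
$$\pi_{k+1}=\rho H+(1-\rho)\int p_k(\cdot\mid z)V(dz),$$
where $p_k$ is a learned conditional. Suppose that, whenever $\mathcal E_k<\infty$, its excess error for $Z\sim\widehat QP_X$ satisfies
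$$\mathbb E\,D_{\rm KL}\big(P_X(\cdot\mid Z)\,\|\,p_k(\cdot\mid Z)\big)\le\mathbb E\,D_{\rm KL}\big(P_X(\cdot\mid Z)\,\|\,\pi_k(\cdot\mid Z)\big)+\varepsilon.\tag{3}$$

**Theorem 1 (Exact worst-case convergence).** *Let $0<\rho<1$, $\beta=D_{\rm KL}(P_X\|H)$, $\delta=D_{\rm KL}(\widehat QP_X\|V)$ and $\theta=(1-\rho)e^{-\delta-\varepsilon}$. Then*
$$\mathcal E_K\le-\log\Big(\theta^Ke^{-\mathcal E_0}+\rho e^{-\beta}\,\frac{1-\theta^K}{1-\theta}\Big).\tag{4}$$
*For all $K,\rho$, all finite $\beta,\delta,\varepsilon\ge0$ and all $0<\mathcal E_0<\infty$, the right side equals the supremum of $\mathcal E_K$ over instances with these parameters.*

The proof is in Appendix A.1. When $\beta=\delta=\varepsilon=0$, the bound is
$$-\log\big(1-(1-\rho)^K(1-e^{-\mathcal E_0})\big).$$
For $K\ge1$ and $\mathcal E_0>0$, strict concavity of the logarithm makes this smaller than (2). It is finite even when $\mathcal E_0=\infty$.

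**A statistical advantage must depend on the channel.** As $K\to\infty$, the right side of (4) tends to
$$\beta+\log\Big(1+\frac{1-\rho}{\rho}(1-e^{-\delta-\varepsilon})\Big)\ge\beta.$$
Since (4) is sharp, no analysis using only these parameters can show that the limit improves on the anchor. We must measure what the channel preserves.

## 4 METHOD

From now on, $\mathcal X$ has $d\ge2$ points, $U$ is its uniform law, and $0<\rho\le1/2$. The output space of $\widehat Q$ remains arbitrary. We use (1) with
$$H=\widehat P_X,\qquad V=\widehat Q\widehat P_Y.$$
Algorithm 1 is EMAC with an unrestricted model and add-one smoothing. It draws $b$ reconstructions per observation in each round, where the original algorithm uses $b=1$.

> **Algorithm 1: EMAC on a finite state space**
>
> Set $\pi_0=U$. For $k=0,\dots,K-1$:
>
> **E-step.** For each $Y\in\mathcal D_B$, independently $b$ times, draw $Z\sim\widehat Q(\cdot\mid Y)$ and then $\widehat X\sim\pi_k(\cdot\mid Z)$. Let $N_k(x)$ count the reconstructions equal to $x$.
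>
> **M-step.** Set $\pi_{k+1}(x)=\rho\widehat P_X(x)+(1-\rho)\dfrac{N_k(x)+1}{bN+d}$.

Our analysis covers any implementation with the following property.

**Definition 1 (Accurate iterates).** For $L\ge1$ and $\varepsilon\ge0$, the iterates are *$(L,\varepsilon)$-accurate* if, for all $k$ and $x$,
$$\pi_k(x)\ge e^{-L},\qquad\mathbb E\Big[\log\frac{T\pi_k(x)}{\pi_{k+1}(x)}\,\Big|\,\mathcal D_G,\mathcal D_B,\pi_0,\dots,\pi_k\Big]\le\varepsilon.$$

Algorithm 1 satisfies this with $L=\log(2bN+2d)$ and $\varepsilon=d/(bN)$ (Lemma 5).

To describe the channel, fix a full-support law $\mu$ and define
$$B:L^2(\mu)\to L^2(\widehat Q\mu),\qquad Bf(z)=\sum_x\mu(x\mid z)f(x),\qquad A_\mu=B^*B.$$
The eigenvalues of $A_\mu$ lie in $[0,1]$. They are the fractions of observed information familiar from the local theory of EM (Dempster et al., 1977). Let $m_\tau(\mu)$ count those strictly below $\tau$, and let $\lambda_+(\mu)$ be the smallest nonzero one. The multiplicity of zero does not depend on $\mu$. It is
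$$m=\dim\ker\widehat Q,\qquad\ker\widehat Q=\{v\in\mathbb R^{\mathcal X}:\widehat Qv=0\}.$$

## 5 GUARANTEES

### 5.1 Convergence with Finite Data

**Theorem 2 (Finite-sample clean-anchor convergence).** *Let $P_X$, $P_Y$ and $\widehat Q$ be arbitrary, and let the iterates be $(L,\varepsilon)$-accurate. Choose a full-support law $\mu$ and $\tau\in(0,1]$, which may depend on $\mathcal D_B$ but not on $\mathcal D_G$. Put $\sigma=\max\{\tau,\min_x\mu(x)\}$ and*
$$\mathcal R=\frac{1+m_\tau(\mu)\log(nd/\sigma)}{n}+\frac{\rho d}{\tau\sigma n}+h^2(P_X,\mu)+\frac{h^2(V,\widehat Q\mu)}{\rho}.$$
*Then, for every $K$,*
$$\mathbb E\big[h^2(P_X,\pi_K)\mid\mathcal D_B\big]\le C\frac L\rho\,e^{-\rho K/(49L)}+C\min\Big\{\mathcal R+\frac{L\varepsilon}{\rho^2},\ L\Big(\mathcal R+\frac\varepsilon\rho\Big)\Big\}.\tag{5}$$

The algorithm does not use $\mu$ or $\tau$, so the bound may be optimized over both. The first term of $\mathcal R$ charges the clean data for the directions that the channel hides. The second is the cost of overfitting the clean data in the other directions, and it decreases with $\rho$. The last two account for misalignment and for the corrupted sample size. Appendices A.2–A.4 contain the proof.

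**Corollary 1 (Advantage without alignment).** *Let $P_X$ have full support, and put $\gamma=h^2(\widehat QP_X,\widehat QP_Y)+d/N$. Suppose $\tau\in(0,1]$ and $\rho=\tau\sqrt{n\gamma/d}\le1/2$. With $b=1$ and $K\ge49(L/\rho)\log(n/\rho)$, Algorithm 1 satisfies*
$$\mathbb E\,h^2(P_X,\pi_K)\le CL\Big(\frac{1+m_\tau(P_X)\log(nd/\tau)}n+\frac1\tau\sqrt{\frac{\gamma d}n}\Big).$$

*Proof.* Take $\mu=P_X$ and the second entry of the minimum in (5). The triangle inequality, data processing and $\mathbb Eh^2(\widehat P_Y,P_Y)\le d/N$ give $\mathbb Eh^2(V,\widehat QP_X)\le2\gamma$. Also $\sigma\ge\tau$ and $\varepsilon\le\gamma$. □

Up to logarithms, this is below $d/n$ when $m_\tau(P_X)\ll d$ and $\gamma\ll\tau^2d/n$. It covers injective channels, for which exact alignment is impossible unless $P_Y=P_X$.

### 5.2 Minimax Optimality

Let $\mathcal C_\alpha$ contain the pairs $(P_X,P_Y)$ for which some law $P^\circ$ satisfies
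$$\widehat QP^\circ=\widehat QP_Y,\qquad h^2(P_X,P^\circ)\le\alpha,\qquad P^\circ(x)\ge\tfrac14\max\{1/d,P_Y(x)\}\ \text{ for all }x.\tag{6}$$
Pairs in $\mathcal C_0$ are exactly aligned.

**Theorem 3 (Near-minimax rate for every channel).** *Fix any channel with $m\ge1$. Let $N\ge n$ and*
$$r=\frac mn+\frac dN+\alpha.$$

*(a) Suppose $r\le\min\{1,d/n\}$, $(P_X,P_Y)\in\mathcal C_\alpha$ and $0<\lambda\le\lambda_+(P^\circ)$. Run Algorithm 1 with parameters satisfying*
$$\rho=\frac{\lambda^2nr}{2d},\qquad\frac{Ld}{bN}\le\rho^2r,\qquad K\ge\frac{49L}\rho\log\frac L{\rho r}.$$
*Then $\mathbb E\,h^2(P_X,\pi_K)\le Cr\log(nd)$. The choice $\lambda=\lambda_+(U)/(4d)$ is valid throughout $\mathcal C_\alpha$.*

*(b) Every estimator $\widehat\pi$ based on $\widehat Q$ and the two raw datasets has*
$$\sup_{\mathcal C_\alpha}\mathbb E\,h^2(P_X,\widehat\pi)\ge c\min\{r,\ d/n,\ 1/\log d\}.$$
*If it does not use $\mathcal D_B$, the lower bound is $c\min\{d/n,1/\log d\}$.*

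See Appendix A.5 for the proof. If $r>\min\{1,d/n\}$, then $\widehat P_X$ is already optimal up to a logarithm, since its risk is at most $\min\{2,d/n\}$. The conditioning of the channel affects the amount of computation in (a), but not the final error.

**Example.** Let $d\ge4$ be even, and let $s:\mathcal X\to\{\pm1\}$ split the states into equal halves. Let $\widehat Q$ keep its input with probability $1/2$, and otherwise output a uniform point of the opposite half. Its kernel is spanned by $s$, and $\lambda_+(U)=1/4$.

Take $U/2\le P_X\le2U$ and $P_Y=P_X+ts/d$, with unknown $|t|\le1/2$. Even infinitely many corrupted samples cannot identify $t$. EMAC is consistent as $d\to\infty$ with $n\asymp\log^2d$ and $N\asymp d\log^2d$, although its clean dataset misses almost every state.

## A THEORY

### A.1 The exact worst case

*Proof of Theorem 1.* Let $R_k=\int p_k(\cdot\mid z)V(dz)$. As in Lemma 4 of the EMAC paper, the chain rule bounds the expectation on the right of (3) by $\mathcal E_k$. Applying the chain rule to $V(dz)p_k(dx\mid z)$ and then marginalizing gives
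$$D_{\rm KL}(P_X\|R_k)\le\delta+\mathcal E_k+\varepsilon.$$

Let $u$ and $v$ be the log-densities, with respect to $P_X$, of the absolutely continuous parts of $H$ and $R_k$. The function $(u,v)\mapsto\log(\rho e^u+(1-\rho)e^v)$ is convex. Jensen's inequality therefore yields
$$e^{-\mathcal E_{k+1}}\ge\rho e^{P_Xu}+(1-\rho)e^{P_Xv}\ge\rho e^{-\beta}+\theta e^{-\mathcal E_k}.$$
If either divergence is infinite, the same inequality follows by dropping that mixture component. Iteration proves (4).

For sharpness, take states $0,1,2$ and a binary channel that outputs $1$ with respective probabilities $0,t,1$, where $0<t<1$. Set
$$P_X=(1,0,0),\qquad P_Y=(e^{-\delta},0,1-e^{-\delta}),\qquad V=\widehat QP_Y,$$
$$H=(e^{-\beta},1-e^{-\beta},0),\qquad\pi_0=(e^{-\mathcal E_0},1-e^{-\mathcal E_0},0).$$
Let $p_k$ sample the exact posterior with probability $e^{-\varepsilon}$ and return state $1$ otherwise. The parameters have the prescribed values, and (3) is an equality. The mass $s_k=\pi_k(0)=e^{-\mathcal E_k}$ stays in $(0,1)$ and satisfies
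$$s_{k+1}=\rho e^{-\beta}+\frac{\theta s_k}{1-t(1-s_k)}.$$
Letting $t\downarrow0$ with $K$ fixed gives equality in (4) in the limit. □

### A.2 Empirical setup and notation

Condition on $\mathcal D_B$, and fix $\mu,\tau$ as in Theorem 2. Write $P=P_X$, $\nu=\widehat Q\mu$ and $m_\tau=m_\tau(\mu)$. Norms are those of $L^2(\mu)$ or $L^2(\nu)$. For a law $\pi$, put
$$f=\pi/\mu,\qquad h_X=h(\pi,\mu),\qquad h_Z=h(\widehat Q\pi,\nu).$$
Then $Bf=d\widehat Q\pi/d\nu$. Since $\mu$ has full support, $V\ll\nu$. The empirical objective is
$$F(\pi)=-\rho\,H\log f-(1-\rho)\,V\log Bf.$$
It is bounded below, lower semicontinuous, and finite at full-support laws. Let $\pi^\star$ minimize it over the simplex, and set $\Gamma(\pi)=F(\pi)-F(\pi^\star)$.

The next inequalities go back to Csiszár and Tusnády (1984). The last one also appears in the EMAC paper.

**Lemma 1 (EM inequalities).** *If $F(\pi')<\infty$, then for every $\pi$,*
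$$F(\pi)-F(\pi')\le\sum_xT\pi'(x)\log\frac{\pi'(x)}{\pi(x)}.\tag{7}$$
*In particular, $F(T\pi')\le F(\pi')$. If $\pi$ has full support, then*
$$D_{\rm KL}(\pi^\star\|T\pi)\le D_{\rm KL}(\pi^\star\|\pi)-\Gamma(\pi).\tag{8}$$

*Proof.* Let $O$ be a clean observation drawn from $H$ with probability $\rho$, and an auxiliary observation drawn from $V$ otherwise. The posterior given a clean observation is a point mass. Thus $T\pi=\mathbb E\,\pi(\cdot\mid O)$ and $F(\pi)=-\mathbb E\log\ell_\pi(O)$, where $\ell_\pi$ is $f$ or $Bf$ according to the type of observation. Bayes' rule gives
$$\frac{\ell_\pi(o)}{\ell_{\pi'}(o)}\ge\sum_{x:\pi'(x)>0}\pi'(x\mid o)\frac{\pi(x)}{\pi'(x)}.$$
Jensen's inequality proves (7). Taking $\pi=T\pi'$ gives $F(T\pi')\le F(\pi')-D_{\rm KL}(T\pi'\|\pi')$, so $T\pi^\star=\pi^\star$. Bayes' rule now gives
$$\mathbb E\,D_{\rm KL}\big(\pi^\star(\cdot\mid O)\|\pi(\cdot\mid O)\big)=D_{\rm KL}(\pi^\star\|\pi)-\Gamma(\pi).$$
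By joint convexity, the left side is at least $D_{\rm KL}(\pi^\star\|T\pi)$. □

We use the function
$$\psi(u)=\frac{1-u}{1+u},\qquad u\ge0.$$
It is $2$-Lipschitz, takes values in $[-1,1]$, and satisfies $\psi(u)\le\log\frac{1+u}{2u}$.

**Lemma 2 (Change of measure).** *For any law $P'$ and any $|\varphi|\le1$,*
$$P'\varphi^2\le2\mu\varphi^2+2h^2(P',\mu),\qquad\mu\psi(f)^2\le2h_X^2,\qquad P'\psi(f)\ge\tfrac14h_X^2-9h^2(P',\mu).$$
*The same holds on the output space with $(\nu,Bf,h_Z)$ in place of $(\mu,f,h_X)$.*

*Proof.* Use densities with respect to a common measure, and write $\Delta=\sqrt{P'}-\sqrt\mu$. The first claim follows from $P'\le2\mu+2\Delta^2$. Next, $\mu f=1$ gives
$$2\mu\psi(f)=\mu\frac{(1-f)^2}{1+f}\in[h_X^2,2h_X^2].$$
This quantity is at least $\mu\psi(f)^2$, proving the second claim. Finally, $P'-\mu=\Delta^2+2\Delta\sqrt\mu$. With $h'=h(P',\mu)$, Cauchy–Schwarz gives
$$P'\psi(f)\ge\tfrac12h_X^2-h'^2-2\sqrt2\,h'h_X\ge\tfrac14h_X^2-9h'^2.\qquad\square$$

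### A.3 Distributions with similar auxiliary outputs

The spectrum of $A_\mu$ controls $L^2$ distances, while the likelihood controls only Hellinger distances. These can differ greatly when $f$ has large spikes, as it does at clean sample points. The central observation is that, outside a fixed set of at most $2m_\tau$ states, positivity makes every large spike visible at the output.

**Lemma 3 (Spectral covering).** *For $0<\eta\le1$, there is a finite set $\mathcal N$ of functions $\mathcal X\to[-1,1]$, depending only on $(\widehat Q,\mu,\tau,\eta)$, such that*
$$0\in\mathcal N,\qquad\log|\mathcal N|\le1+Cm_\tau\log\frac2{\sigma\eta},$$
*and every law $\pi$ satisfies*
$$\min_{\varphi\in\mathcal N}\|\psi(f)-\varphi\|\le\frac{22h_Z}{\sqrt{\tau\sigma}}+5\eta.$$

*Proof.* Let $\Pi$ project onto the eigenspaces of $A_\mu$ with eigenvalue below $\tau$. Set $B^\dagger=A_\mu^{-1}(I-\Pi)B^*$, with the inverse taken on the range of $I-\Pi$. Then
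$$I=\Pi+B^\dagger B,\qquad\|B^\dagger\|\le\tau^{-1/2}.\tag{9}$$
We use the volume bound that a subset of a radius-$R$ ball in a $k$-dimensional normed space has an internal $\eta$-net of size at most $(3R/\eta)^k$, for $\eta\le R$.

First suppose $\sigma=\min_x\mu(x)$. Then $f,Bf\le1/\sigma$, so $\|Bf-1\|\le2h_Z/\sqrt\sigma$. Let $u$ range over an $\eta$-net of the radius-$1/\sigma$ ball in the range of $\Pi$. By (9), some $u+B^\dagger1$ is within $\eta+2h_Z/\sqrt{\tau\sigma}$ of $f$. The functions $\psi((u+B^\dagger1)_+)$, together with $0$, suffice. It remains to treat $\sigma=\tau$.

*Step 1: few states are exceptional.* For the orthonormal basis $e_x=\mathbf 1_x/\sqrt{\mu(x)}$,
$$a(x):=\int\mu(x\mid z)\,\widehat Q(dz\mid x)=\langle e_x,A_\mu e_x\rangle\ge\tau(1-\|\Pi e_x\|^2).$$
Since $\sum_x\|\Pi e_x\|^2=m_\tau$, the set $\mathcal X_0=\{x:a(x)<\tau/2\}$ has at most $2m_\tau$ points. Since $\mu(x\mid z)\le1$, every $x\notin\mathcal X_0$ satisfies
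$$\widehat Q\big(\{z:\mu(x\mid z)\ge\tau/4\}\mid x\big)\ge\tau/4.\tag{10}$$

*Step 2: other spikes have small mass.* Put $M=16/\tau$. Split the complement of $\mathcal X_0$ into $\mathcal X_1$, where $f\le M$, and $\mathcal X_2$, where $f>M$. Write $f_i=f\mathbf 1_{\mathcal X_i}$.

If $x\in\mathcal X_2$ and $z$ lies in the set in (10), then $Bf(z)\ge4$. On $\{Bf\ge4\}$, we have $Bf\le4(\sqrt{Bf}-1)^2$. Hence
$$\frac\tau4\pi(\mathcal X_2)\le\widehat Q\pi\{Bf\ge4\}\le4h_Z^2.$$
It follows that
$$\pi(\mathcal X_2)\le16h_Z^2/\tau,\qquad\mu(\mathcal X_2)\le\pi(\mathcal X_2)/M\le h_Z^2.\tag{11}$$

*Step 3: the exceptional masses nearly determine $Bf_1$.* Let $y=(1-Bf_0)_+\in[0,1]$. Every $Bf_i$ is nonnegative and $Bf_1\le M$, so
$$(Bf_1-y)_+\le\min\{(Bf-1)_+,M\},$$
$$(y-Bf_1)_+\le(1-Bf)_++\min\{Bf_2,1\}.$$
For $u\ge1$, we have $\min\{u-1,M\}^2\le4(M+1)(\sqrt u-1)^2$. For $0\le u\le1$, we have $(1-u)^2\le4(1-\sqrt u)^2$. Thus, pointwise,
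$$(Bf_1-y)^2\le4(M+1)(\sqrt{Bf}-1)^2+2Bf_2.$$
Integrating and using $\nu Bf_2=\pi(\mathcal X_2)$ with (11) gives
$$\|Bf_1-y\|^2\le100h_Z^2/\tau.\tag{12}$$

*Step 4: construction of the net.* Approximate three objects by points of fixed nets:

- $\Pi f_1$, which has norm at most $M$, by $u$ within $\eta$ in $L^2(\mu)$;
- the restriction of $\pi$ to $\mathcal X_0$ by a nonnegative vector $w$ within $\tau\eta^2$ in $\ell_1$;
- the restriction of $\psi(f)$ to $\mathcal X_0$ by $\chi\in[-1,1]^{\mathcal X_0}$ within $\eta$ in $\ell_\infty$.

There are at most $(3M/\eta)^{m_\tau}(3/(\tau\eta^2))^{2m_\tau}(3/\eta)^{2m_\tau}$ triples. Extend $w$ by zero, and put $y'=(1-B(w/\mu))_+$ and $g=u+B^\dagger y'$. Since $y,y'\in[0,1]$ and $B$ contracts $L^1$,
$$\|y-y'\|^2\le\nu|y-y'|\le\tau\eta^2.$$
Equations (9) and (12) now give $\|f_1-g\|\le10h_Z/\tau+2\eta$.

Define $\varphi=\chi$ on $\mathcal X_0$ and $\varphi=\psi(g_+)$ elsewhere. This function depends only on the triple. The errors on $\mathcal X_0,\mathcal X_1,\mathcal X_2$ add up to
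$$\|\psi(f)-\varphi\|\le\eta+2\|f_1-g\|+2\sqrt{\mu(\mathcal X_2)}\le22h_Z/\tau+5\eta.$$
Adding the zero function completes $\mathcal N$. □

### A.4 Convergence with finite data

We next prove a global growth bound for $F$. Comparison with a midpoint through a bounded function is a standard device for convex likelihood models (van de Geer, 1993; Baraud and Birgé, 2018). The variance-penalized maximum below is in the style of Liang et al. (2015).

**Lemma 4 (Growth of the empirical objective).** *There is a random variable $\Xi\ge0$ with $\mathbb E[\Xi\mid\mathcal D_B]\le C\mathcal R$ such that, simultaneously for all $\pi$,*
$$h^2(\pi,\mu)\le8\,\Gamma(\pi)/\rho+8\,\Xi.\tag{13}$$

*Proof.* Assume $F(\pi)<\infty$, since otherwise there is nothing to prove. Write $\alpha_\mu=h^2(P,\mu)$ and $\delta_\mu=h^2(V,\nu)$. We have
$$\Gamma(\pi)\ge F(\pi)-F\big(\tfrac{\pi+\mu}2\big)\ge\rho H\psi(f)+(1-\rho)V\psi(Bf).$$
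Apply Lemma 2 on both spaces and use $\rho\le1/2$:
$$\frac{\Gamma(\pi)}\rho\ge\frac{h_X^2}4+\frac{h_Z^2}{8\rho}-9\alpha_\mu-\frac{9\delta_\mu}\rho-(P-H)\psi(f).\tag{14}$$

Take $\mathcal N$ from Lemma 3 with $\eta=(nd)^{-1/2}$. It does not depend on $\mathcal D_G$. Set $\kappa=1/128$, $G=\{x:P(x)\le4\mu(x)\}$, and
$$W=\max_{\varphi\in\mathcal N}\big[(P-H)\varphi-\kappa P\varphi^2\big]\ge0,\qquad S=\sum_{x\in G}\frac{(H(x)-P(x))^2}{\mu(x)}.$$
The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ and independence give $\mathbb Ee^{n\kappa W}\le|\mathcal N|$. On $G^c$, we have $(\sqrt P-\sqrt\mu)^2\ge P/4$. Therefore
$$\mathbb EW\le\frac{128\log|\mathcal N|}n,\qquad\mathbb ES\le\frac{4d}n,\qquad\mathbb E(P+H)(G^c)\le8\alpha_\mu.\tag{15}$$

Let $\varphi$ be a point of $\mathcal N$ nearest to $\psi(f)$. Because $0\in\mathcal N$, we have $\|\varphi\|\le2\|\psi(f)\|$. Lemma 2 gives $P\varphi^2\le16h_X^2+2\alpha_\mu$, so
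$$(P-H)\varphi\le W+h_X^2/8+\alpha_\mu.$$
For the remainder, use Cauchy–Schwarz on $G$ and boundedness on $G^c$:
$$\begin{aligned}(P-H)(\psi(f)-\varphi)&\le\sqrt S\Big(\frac{22h_Z}{\sqrt{\tau\sigma}}+5\eta\Big)+2(P+H)(G^c)\\&\le\frac{h_Z^2}{8\rho}+\frac{968\rho S}{\tau\sigma}+5\eta\sqrt S+2(P+H)(G^c).\end{aligned}$$
The $h_Z$ terms cancel in (14). This proves (13) with
$$\Xi=10\alpha_\mu+\frac{9\delta_\mu}\rho+W+\frac{968\rho S}{\tau\sigma}+5\eta\sqrt S+2(P+H)(G^c).$$
Equation (15), the bound $\eta\,\mathbb E\sqrt S\le2/n$ and Lemma 3 give $\mathbb E\Xi\le C\mathcal R$. □

Deriving a linear rate from growth up to a statistical tolerance follows the approach of Agarwal et al. (2012). We also need the standard inequality (Birgé and Massart, 1998)
$$D_{\rm KL}(p\|q)\le\Big(2+\log\max_x\frac{p(x)}{q(x)}\Big)h^2(p,q).\tag{16}$$

*Proof of Theorem 2.* Condition on both datasets, so that $\pi^\star$ and $\Xi$ are fixed. Put
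$$D_k=D_{\rm KL}(\pi^\star\|\pi_k),\qquad\Gamma_k=\Gamma(\pi_k),\qquad J=L/\rho.$$
Equation (8) and Definition 1 give
$$\mathbb ED_{k+1}\le\mathbb ED_k-\mathbb E\Gamma_k+\varepsilon.$$
Apply (7) with $\pi'=T\pi_k$ and $\pi=\pi_{k+1}$. Its weights are determined by $\pi_k$. Definition 1 and $F(T\pi_k)\le F(\pi_k)$ then give
$$\mathbb E\Gamma_{k+1}\le\mathbb E\Gamma_k+\varepsilon.$$

Applying (13) to $\pi_k$ and $\pi^\star$ yields $h^2(\pi^\star,\pi_k)\le16\Gamma_k/\rho+32\Xi$. Since $\pi_k\ge e^{-L}$ and $2+L\le3L$, inequality (16) gives
$$D_k\le48J\Gamma_k+96L\Xi.$$
For $t\in\{0,J\}$, define $\Phi_k=D_k+t\Gamma_k$. Then $\Gamma_k\ge\Phi_k/(49J)-2\rho\Xi$, and hence
$$\mathbb E\Phi_{k+1}\le\Big(1-\frac1{49J}\Big)\mathbb E\Phi_k+2\rho\Xi+(1+t)\varepsilon.$$
By (8), $\Gamma_0\le D_0\le L$. Solving the recursion gives
$$\mathbb E\Phi_K\le(1+t)Le^{-K/(49J)}+98L\Xi+49J(1+t)\varepsilon.$$

For $t=J$, equation (13) gives $h^2(\pi_K,\mu)\le8\Phi_K/L+8\Xi$. For $t=0$, the triangle inequality through $\pi^\star$ gives $h^2(\pi_K,\mu)\le2\Phi_K+16\Xi$. Finally, use $h^2(P,\pi_K)\le2\alpha_\mu+2h^2(\mu,\pi_K)$ and average over $\mathcal D_G$. The two choices of $t$ give the two entries of the minimum in (5). □

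**Lemma 5 (Accuracy of sampled reconstructions).** *Algorithm 1 is $(L,\varepsilon)$-accurate with $L=\log(2bN+2d)$ and $\varepsilon=d/(bN)$.*

*Proof.* The lower bound on $\pi_k$ follows from $\rho\le1/2$. Fix $x$, condition on the past, and set
$$R=\int\pi_k(x\mid z)V(dz),\qquad\widehat R=\frac{N_k(x)+1}{bN+d}.$$
If $R=0$, then $T\pi_k(x)\le\pi_{k+1}(x)$. Otherwise, $N_k(x)$ is a sum of independent Bernoulli variables with total mean $bNR$, so
$$\mathbb E\frac1{N_k(x)+1}=\int_0^1\mathbb Eu^{N_k(x)}du\le\int_0^1e^{-(1-u)bNR}du\le\frac1{bNR}.$$
Thus $\mathbb E[R/\widehat R]\le1+\varepsilon$. With $w=\rho H(x)/T\pi_k(x)$, convexity of $1/u$ gives
$$\frac{T\pi_k(x)}{\pi_{k+1}(x)}=\frac1{w+(1-w)\widehat R/R}\le w+(1-w)\frac R{\widehat R}.$$
Conclude with $\log u\le u-1$. □

### A.5 Minimax bounds

*Proof of Theorem 3(a).* The variational formula for the smallest nonzero eigenvalue is
$$\lambda_+(\mu)=\min_{v\notin\ker\widehat Q}\frac{\int(d\widehat Qv/d\widehat Q\mu)^2\,d\widehat Q\mu}{\min_{w\in\ker\widehat Q}\sum_x(v(x)-w(x))^2/\mu(x)}.$$
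Comparing numerators and denominators shows that
$$c_1\mu'\le\mu\le c_2\mu'\quad\Longrightarrow\quad\lambda_+(\mu)\ge(c_1/c_2)\lambda_+(\mu').\tag{17}$$
Since $U/4\le P^\circ\le dU$, the stated class-wide choice of $\lambda$ is valid.

We absorb the sampling error of the corrupted data into the reference law:
$$\mu=P^\circ+\widehat P_Y-P_Y,\qquad\text{so that}\qquad\widehat Q\mu=V.$$
Let $\Omega$ be the event $P^\circ/2\le\mu\le3P^\circ/2$, which depends only on $\mathcal D_B$. Bernstein's inequality and (6) give
$$\Pr(\Omega^c)\le\sum_x2\exp\Big(-\frac{NP^\circ(x)^2/4}{2P_Y(x)+P^\circ(x)/3}\Big)\le2de^{-N/(150d)}.$$
If $N\ge300d\log(2d)$, this is at most $e^{-N/(300d)}\le300d/N$. Otherwise $1\le300d\log(2d)/N$. Since $h^2\le2$, the event $\Omega^c$ contributes at most $C(d/N)\log(2d)$ to the risk.

On $\Omega$, the vector $\mu$ is a probability law with $\mu\ge1/(8d)$. Take $\tau=\lambda/3$. By (17), $m_\tau(\mu)=m$. Moreover,
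$$\sigma\ge\frac1{8d},\qquad\frac{\rho d}{\tau\sigma n}\le\frac{9r}2,\qquad h^2(V,\widehat Q\mu)=0.$$
Finally,
$$\mathbb E\big[h^2(P_X,\mu)\mathbf 1_\Omega\big]\le2\alpha+2\sum_x\frac{P_Y(x)}{NP^\circ(x)}\le2\alpha+\frac{8d}N.$$
Thus $\mathbb E[\mathcal R\mathbf 1_\Omega]\le Cr\log(nd)$. The choices of $b$ and $K$ make both $L\varepsilon/\rho^2$ and $(L/\rho)e^{-\rho K/(49L)}$ at most $r$. Apply (5). □

The lower bound must hold for an arbitrary kernel. We combine a change of density in the manner of Lewis (1978) with the testing argument of Assouad (1983).

**Lemma 6 (Hard instances in a subspace).** *Let $\mathcal K\subset\mathbb R^{\mathcal X}$ be a space of zero-sum vectors of dimension $k\ge1$. There is a law $\mu\ge1/(2d)$ with the following property. For every integer $t\ge1$ and every*
$$0<s\le\tfrac1{16}\min\{k/t,\ 1/\log(8d)\},$$
*any possibly randomized estimator based on $t$ samples has worst-case squared Hellinger risk at least $s/48$ over*
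$$\{P:\ P-\mu\in\mathcal K,\ \ P\ge\mu/2,\ \ h^2(P,\mu)\le s\}.$$

*Proof.* Let $v(x)\in\mathbb R^k$ list the values at $x$ of a basis of $\mathcal K$. Choose $\mu$ to minimize $\log\det\Sigma(\mu)$ over laws $\mu\ge1/(2d)$, where
$$\Sigma(\mu)=\sum_xv(x)v(x)^\top/\mu(x).$$
The coordinates $e_j$ of $e(x)=\Sigma(\mu)^{-1/2}v(x)/\mu(x)$ are orthonormal in $L^2(\mu)$, and $\mu e_j\in\mathcal K$. The partial derivative of the objective in $\mu(x)$ is $-|e(x)|^2$. First-order optimality toward the feasible law $(U+\mathbf 1_x)/2$ gives
$$\tfrac12|e(x)|^2\le\sum_y\mu(y)|e(y)|^2=k.$$

For $\omega\in\{\pm1\}^k$, set $g_\omega=\sqrt{s/k}\sum_j\omega_je_j$ and $P_\omega=\mu(1+g_\omega)$. For uniform $\omega$, Hoeffding's inequality gives
$$\Pr(\|g_\omega\|_\infty>1/2)\le2de^{-1/(16s)}\le1/4.$$
Let $\Theta$ be the set of $\omega$ with $\|g_\omega\|_\infty\le1/2$. For $\omega\in\Theta$, the law $P_\omega$ belongs to the stated family, because $h^2(P_\omega,\mu)\le\|g_\omega\|^2=s$.

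In each coordinate direction, at least $2^k/4$ edges of the cube have both endpoints in $\Theta$. Along such an edge,
$$D_{\rm KL}(P_\omega\|P_{\omega'})\le2\|g_\omega-g_{\omega'}\|^2=8s/k.$$
By Pinsker's inequality, the two $t$-sample laws are within total variation $1/2$. The two error probabilities of any test therefore sum to at least $1/2$. Under the uniform prior on $\Theta$, every estimate of $\omega_j$ consequently errs with probability at least $1/8$.

Given $\widehat\pi$, let $\widehat g$ be $\widehat\pi/\mu-1$ clipped to $[-1/2,1/2]$. On $[1/2,3/2]$, we have $(u-u')^2\le6(\sqrt u-\sqrt{u'})^2$. Together with Bessel's inequality, this gives
$$6h^2(\widehat\pi,P_\omega)\ge\|\widehat g-g_\omega\|^2\ge\frac sk\sum_j\mathbf 1\{\operatorname{sign}\langle\widehat g,e_j\rangle\ne\omega_j\}.$$
Averaging proves the lemma. □

*Proof of Theorem 3(b).* Apply Lemma 6 in three ways. Each construction satisfies (6).

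1. Take $\mathcal K=\ker\widehat Q$, whose elements have zero sum. Set $P_Y=\mu$ and $P_X=P^\circ=P$. The corrupted sample carries no information about $P$, so $t=n$.
2. Take $\mathcal K$ to be all zero-sum vectors, and set $P_X=P_Y=P^\circ=P$. Here $t=n+N\le2N$.
3. If $\alpha>0$, use the same $\mathcal K$ with $P_Y=P^\circ=\mu$, $P_X=P$, $s\le\alpha$ and $t=n$.

Choose the largest admissible $s$ in each case. The best of the resulting bounds is at least
$$c\min\Big\{\frac1{\log d},\ \max\Big(\frac mn,\frac dN,\min\{\alpha,d/n\}\Big)\Big\}.$$
The inner maximum is at least $\frac13\min\{r,d/n\}$. For estimators that ignore $\mathcal D_B$, use the second construction with $t=n$. □

### A.6 Discussion

Theorem 3 gives a statistical meaning to the design of the auxiliary channel. Alignment requires $P_X-P_Y\in\ker\widehat Q$, and each dimension of that kernel costs about $1/n$. The remaining directions cost about $1/N$ each.

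The pointwise condition in (6) can be removed if error is measured in $\ell_1$. Using at most $n$ additional corrupted samples, simulate independent datasets from $(P_X+P_Y+U)/3$ and $(2P_Y+U)/3$. This pair satisfies (6) with reference law $(P^\circ+P_Y+U)/3$. Run Algorithm 1 on these datasets and form $3\pi_K-\widehat P_Y-U$. Since $\|p-q\|_1\le2h(p,q)$, its expected $\ell_1$ distance from $P_X$ is at most $C\sqrt{r\log(nd)}$. An $\ell_1$ projection onto the simplex at most doubles this error.

Several limits remain. Theorem 1 holds on general spaces, but Theorems 2 and 3 concern finite state spaces and Hellinger loss. Their contraction exponent loses a factor of order $L$, and the minimax bounds differ by logarithms. The tuning in Theorem 3(a) uses $\alpha$ and $\lambda$, and may require many reconstructions per observation. Corollary 1 uses only one, but we do not claim that its rate is minimax. Finally, we do not prove that neural network training satisfies Definition 1.
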